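# The Memory Cost of an Outage Constraint: A Tight Trade-off for Quantile Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile constrained reinforcement learning maximizes expected return while keeping the probability that the cumulative cost exceeds a threshold below a level $\epsilon$. Optimal policies for this problem must in general remember the cost already paid. We determine how much they must remember. Allow a relative slack $\eta$ in the threshold, and a relative slack $\min\{\eta,1/2\}$ in the return and the outage probability. For finite models with one constraint and nonnegative rewards and costs, and for $\epsilon\le 1/8$ and $\eta\ge\epsilon$, the worst-case number of memory states needed is
$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\eta}+\frac{\log(1/\epsilon)}{\eta^2}\Big).$$
The upper bound does not depend on the horizon or the size of the model. The main contribution is the lower bound, which holds even when a clock and an initial random seed are free. It uses environments of size quasi-polynomial in $\log(1/\epsilon)$ and $1/\eta$. For $\eta\le1/2$, the same formula gives the smallest state augmentation that approximates the outage probability by an expected sum of policy-independent costs.

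## 1 Introduction

Let $X=\sum_{t\ge0}\gamma^tc(s_t,a_t)$ be the cumulative cost, and let $V^\pi$ be the expected return of a policy $\pi$. The standard problem of constrained reinforcement learning (RL) is
$$\text{maximize } V^\pi\quad\text{subject to}\quad \mathbb E_\pi[X]\le d.\tag{ExpCP}$$
A bound on the mean gives little control over rare, costly episodes. Jung, Cho, Park and Sung [1] therefore study
$$\text{maximize } V^\pi\quad\text{subject to}\quad \Pr\nolimits_\pi[X>d]\le\epsilon,\tag{ProbCP}$$
which bounds the $(1-\epsilon)$-quantile of $X$ by $d$. They look for a policy-independent additional cost that turns this quantile into an expected sum, so that methods for (ExpCP) apply. They obtain a local approximation under deterministic dynamics and smoothness assumptions. Their analysis concerns policies $\pi(a|s)$, while their implementation uses a recurrent network that reads past costs.

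This difference matters. Suppose two routes with different costs meet at a junction, after which the agent can buy reward by spending its remaining budget. A policy that sees only the junction must either waste budget on the cheap route or overspend on the expensive one. The usual remedy is to store the remaining budget, but the number of stored values then grows with the horizon.

We answer two questions. How much memory does an outage constraint require? How far must the state be enlarged before the additional cost sought in [1] exists for all policies at once? For $\epsilon\le1/8$ and relative accuracy $\eta\in[\epsilon,1/2]$, the worst-case answer to both is $\Theta(\eta^{-2}\log(1/\epsilon))$ values. In bits, this is
$$\log_2\log(1/\epsilon)+2\log_2(1/\eta)+O(1).$$

Section 3 states the results, including those for large slack. Section 4 attains the bound with a randomized counter. Section 5 constructs environments in which no other use of memory does better, up to a constant factor.

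## 2 Background and Related Works

**Constrained RL.** A constrained Markov decision process (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $M$, a discount factor $\gamma\in(0,1)$ and an initial state $s_0$. Rewards $r(s,a)$ and costs $c(s,a)$ are nonnegative, and $d>0$. Policies may be randomized and depend on the whole history. A policy is *feasible* if $\Pr_\pi[X>d]\le\epsilon$.

Derman and Strauch [2] showed that every policy has a time-dependent Markov counterpart with the same law of $(s_t,a_t)$ at each time $t$. So (ExpCP) needs no memory. For probability and almost-sure constraints, one usually adds the budget to the state [3, 4, 5]. Finite versions round the budget [6, 7]. Table 1 compares these approaches.

*Table 1: Memory used for a constraint on cumulative cost.*

| Approach | Memory states | Independent of horizon |
|---|---|---|
| Exact budget [3, 4] | unbounded | No |
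| Rounding every cost upward, as in [7] | $O(\text{horizon}/\eta)$ | No |
| This paper ($\epsilon\le1/8$, $\epsilon\le\eta\le1/2$) | $\Theta(\eta^{-2}\log(1/\epsilon))$ | Yes |

**Counting with finite memory.** Randomized counters go back to Morris [8]. Nelson and Yu [9] test a count against a threshold with $O(\eta^{-2}\log(1/\epsilon))$ states. Replacing a deterministic deadline by an Erlang variable is also a standard device [10]. Our upper bound combines these ideas with a weighted form of [2].

The lower bound of [9] determines the number of bits up to a constant factor, and hence the number of states up to a power. Aldous and Shepp [11] and O'Cinneide [12] show that the Erlang law is the least variable absorption time of a time-homogeneous chain with a given number of states. These results do not cover policies that can read the state of an environment and a clock. Time-varying rules can be far stronger than time-invariant ones [13].

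## 3 Finite-Memory Quantile Constrained RL

An *$m$-state policy* keeps a memory $z_t$ in a set of size $m$. It draws
$$a_t\sim\pi_t(\cdot\mid s_t,z_t),\qquad z_{t+1}\sim\mu_t(\cdot\mid s_t,z_t,a_t,s_{t+1}).$$
The kernels may depend arbitrarily on time and on the model. A *mixture* draws one such policy at the start, and the seed does not count as memory.

Throughout, $\bar\eta=\min\{\eta,1/2\}$ and $L=\log(1/\epsilon)$.

**Definition 1.** A policy $\pi'$ *$\eta$-approximates* a feasible policy $\pi$ if
$$V^{\pi'}\ge(1-\bar\eta)V^\pi,\qquad \Pr\nolimits_{\pi'}[X>(1+\eta)d]\le(1+\bar\eta)\epsilon .$$
Let $m^*(\epsilon,\eta)$ be the least $m$ such that every feasible policy, for every CMDP and every $d$, is $\eta$-approximated by an $m$-state policy.

To meet a given constraint exactly, one applies the definition with threshold $d/(1+\eta)$ and level $\epsilon/(1+\bar\eta)$.

### 3.1 Motivation: The Problem of a Free Clock

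Suppose an agent pays one unit at every step from some random starting time, and should stop after about $d$ payments, where $d$ is large. It can cut time into blocks of length about $\eta d/2$ and count the block boundaries it passes. This takes $O(1/\eta)$ states and has zero outage probability at threshold $(1+\eta)d$.

So a clock can remove the factor $L$ and one power of $1/\eta$. A lower bound must rule out every such use of time, although time always moves forward and is always visible. We do this by separating payments with heavy-tailed delays.

### 3.2 Theoretical Results

**Theorem 1.** There is an absolute constant $C$ such that, for $0<\epsilon\le1/8$ and $\eta\ge\epsilon$,
$$\max\Big\{1,\;10^{-7}\Big(\frac L\eta+\frac L{\eta^2}\Big)\Big\}\le m^*(\epsilon,\eta)\le C\Big(1+\frac L\eta+\frac L{\eta^2}\Big).$$

This follows from Theorems 2 and 3 below, whose proofs are in the Appendix. The constants are not optimized.

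An *augmentation of size $m$* is a memory with $m$ values and a fixed update rule $\mu_t$. We say that it *linearizes* the constraint if there are costs $\tilde c_t(s,z,a)\ge0$ such that every policy of the augmented model satisfies
$$\Pr[X>(1+\eta)d]-\frac{\eta\epsilon}2\;\le\;\mathbb E\sum_t\tilde c_t(s_t,z_t,a_t)\;\le\;\Pr[X>d]+\frac{\eta\epsilon}2.\tag{1}$$

**Corollary 1.** Let $\epsilon\le1/8$ and $\epsilon\le\eta\le1/2$. The least size that suffices to linearize the constraint in every CMDP is $\Theta(L/\eta^2)$.

*Proof.* Suppose (1) holds, and apply [2] to a feasible policy in the augmented model. This gives an $m$-state policy with the same return and the same expected sum of $\tilde c$. By (1) it is an $\eta$-approximation, so $m\ge m^*(\epsilon,\eta)$.

Conversely, place a Poisson process of rate $\ell/((1+\eta/2)d)$ on the cost axis. Let $z_t$ be the number of points passed by the cumulative cost, capped at $\ell$. Let $\tilde c_t$ be the conditional probability of first reaching $\ell$ in the current step. If $\Gamma$ is the $\ell$-th point, the middle term of (1) lies between $\Pr[\Gamma<X]$ and $\Pr[\Gamma\le X]$. By the Chernoff bound, $\Gamma$ lies outside $(d,(1+\eta)d)$ with probability at most $2e^{-\Omega(\ell\eta^2)}$. So $\ell=O(L/\eta^2)$ suffices. ∎

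## 4 Poisson Counter Policies

### 4.1 Overall Structure

Set
$$\beta=1+\frac{\bar\eta}3,\qquad \ell=\Big\lceil\max\Big\{\frac{25}{\bar\eta^2}\log\frac2{\bar\eta},\ \frac{30}{\eta\bar\eta}\log\frac3{\bar\eta\epsilon}\Big\}\Big\rceil,\qquad\theta=\frac{\ell}{\beta d}.$$
The memory takes values in $\{0,\dots,\ell\}\cup\{\bot\}$ and starts at $0$. While $z_t\ne\bot$, the agent chooses an action $a_t$ and a flag $f_t\in\{0,1\}$.

- If $f_t=0$, it draws $\xi_t\sim\mathrm{Poisson}(\theta\gamma^tc(s_t,a_t))$ and sets $z_{t+1}=\min\{z_t+\xi_t,\ell\}$.
- If $f_t=1$, it declares an outage and moves to $\bot$. It stays there and follows an optimal stationary policy of the unconstrained problem.

Increments beyond $\ell$ are not stored. Instead, each one multiplies the weight of the trajectory by $\beta$ in the planning problem below.

### 4.2 Linear Program and Performance Guarantee

Consider variables $\nu_t(s,z,a,f)\ge0$ for $z\ne\bot$. Require that $\sum_{a,f}\nu_0(\cdot,\cdot,a,f)$ be the unit mass at $(s_0,0)$, and that
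$$\sum_{a,f}\nu_{t+1}(s',z',a,f)=\sum_{s,z,a}\nu_t(s,z,a,0)\,M(s'|s,a)\,\mathbb E\big[\beta^{(z+\xi-\ell)_+};\ \min\{z+\xi,\ell\}=z'\big],\tag{2}$$
where $\xi\sim\mathrm{Poisson}(\theta\gamma^tc(s,a))$. Require also
$$\sum_{t,s,z,a}\nu_t(s,z,a,1)\le(1+\bar\eta/2)\epsilon,\qquad\sum_{s,z,a,f}\nu_t(s,z,a,f)\le2\quad\text{for all }t.\tag{3}$$
With $Q^*$ the optimal unconstrained action-value function, the objective is
$$\mathrm{Val}(\nu)=\sum_t\gamma^t\sum_{s,a,\,z<\ell}\big[\nu_t(s,z,a,0)\,r(s,a)+\nu_t(s,z,a,1)\,Q^*(s,a)\big].$$
Let $\pi_\nu$ choose $(a,f)$ in proportion to $\nu_t(s,z,\cdot,\cdot)$, and arbitrarily where this vanishes. It has $\ell+2$ memory states.

**Theorem 2.** Let $0<\epsilon<1$ and $\eta>0$.

(a) Every solution $\nu$ of these constraints satisfies $V^{\pi_\nu}\ge\mathrm{Val}(\nu)$ and $\Pr_{\pi_\nu}[X>(1+\eta)d]\le(1+\bar\eta)\epsilon$.

(b) For every feasible policy $\pi$, some solution has $\mathrm{Val}(\nu)\ge(1-\bar\eta)V^\pi$.

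When $\epsilon\le\bar\eta$, we have $\ell=O(1+L/\eta+L/\eta^2)$. This is the upper bound in Theorem 1. If episodes end by time $T$, maximizing $\mathrm{Val}$ is a linear program with $O(T|\mathcal S||\mathcal A|\ell)$ variables.

## 5 Lower Bound

**Theorem 3.** Let $\gamma\in(0,1)$, $0<\epsilon\le1/8$, $\eta\ge\epsilon$ and $1\le m<10^{-7}(L/\eta+L/\eta^2)$. There are a CMDP with discount factor $\gamma$, a threshold $d$ and a feasible policy that no mixture of $m$-state policies $\eta$-approximates. The CMDP has two actions, rewards and costs in $[0,1]$, and $\exp(O(\log^2(L/\bar\eta)))$ states.

### 5.1 Environment

Set
$$n=1200m,\qquad d=n,\qquad k=\lfloor(1+\eta)n\rfloor,\qquad J=3k,$$
$$p=\log(J+1),\qquad\alpha=\frac1{1500p},\qquad T=\big\lceil(4(J+1)n/\bar\eta)^{2/\alpha}\big\rceil.$$
A *delay* is a positive integer variable $Y$ with $\mathbb E\,x^Y=1-(1-x)^\alpha$, which is the Sibuya law [14]. It satisfies $\Pr[Y>j]=\prod_{i=1}^j(1-\alpha/i)\le(j+1)^{-\alpha}$. Therefore
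$$\sum_{j=0}^{T-1}\Pr[Y>j]\le2T^{1-\alpha}.\tag{4}$$

With probability $\epsilon$, the first transition leads to a state that charges discounted cost $k+1$, gives no reward and ends the episode. Otherwise the agent enters the *main branch*, and its first *opportunity* comes at a uniform time in $\{1,\dots,T\}$. An opportunity at time $t$ offers two actions.

- **Quit** ends the episode.
- **Pay** gives reward and cost $\gamma^{-t}$, so one discounted unit of each. The episode then ends with probability $1/n$. Otherwise the next opportunity comes after an independent delay. If it would come after time $T$, the episode ends.

A state of the main branch records the current time and the time of the next opportunity. Between opportunities, actions have no effect and there are no rewards or costs. The policy may still update its memory during these waits.

There are $O(T^2)$ states. Since $k=O(L/\bar\eta^2)$, this is the size claimed in Theorem 3. Rescaling rewards, costs and $d$ by a common factor puts rewards and costs in $[0,1]$.

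### 5.2 Results

Fix an $m$-state policy and condition on the main branch. Both the discounted reward and the cost $X$ equal the number of payments. Write $V=\mathbb EX$.

Record a payment made at time $t$ with memory $z$ as the *configuration* $x=(t,z)$. Successive configurations form a Markov chain that eventually stops. Its initial sub-probability law $u$ and its kernel $P$ satisfy
$$\sum_zu(t,z)\le\frac1T,\qquad\sum_{z'}P\big((t,z),(t',z')\big)\le D(t',t):=\Big(1-\frac1n\Big)\Pr[Y=t'-t].\tag{5}$$
Let $G(x)$ be the probability of visiting $x$. Then $G=u+GP$ and $\sum_xG(x)=V$.

An accurate counter would assign to each configuration a number that falls by one with each payment. The key lemma says that every such assignment has a large total error once $V$ is well above $n/10$.

**Lemma 1.** For every function $W$ from configurations to $[0,J]$,
$$R(W):=\sum_{x,y}G(x)P(x,y)\big(1+W(y)-W(x)\big)_+\;\ge\;V-\frac n{10}.$$

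The proof compares the occupation measure with the solution of an obstacle problem, as in the theory of divisible sandpiles [15], and then uses an energy estimate. Two choices of $W$ turn the lemma into tail bounds. Let $\chi=(1-1/n)^n\in[1/3,1/e]$.

**Lemma 2.** On the main branch, every mixture of $m$-state policies satisfies the following.

(a) $\Pr[X>k]\ge10^{-k}(9V/n-1)$.

(b) If $\eta\le1/20$ and $V/n\ge1-\chi-\eta$, then $\Pr[X>k]^{3/4}\ge\eta\,e^{-200\eta^2k}$.

Part (a) gives the term $L/\eta$ in Theorem 3, and part (b) gives the term $L/\eta^2$.

## 6 Conclusion

For $\epsilon\le1/8$ and $\eta\ge\epsilon$, we have determined the worst-case memory needed for one outage constraint up to a constant factor. At small slack, the prices of accuracy and reliability multiply, and a clock does not change this. The lower bound applies to any recurrent policy whose hidden state takes finitely many values.

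The results concern representation and planning, and we make no claim about sample complexity. We leave open the range $\eta<\epsilon$, the case of a return loss much larger than the threshold slack, and the existence of hard environments of polynomial size.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Take any controller of the process in Section 4.1. Let $\tau\le\infty$ be the time at which it declares an outage, and put
$$N_t=\sum_{i<\min\{t,\tau\}}\xi_i,\qquad X_t=\sum_{i<\min\{t,\tau\}}\gamma^ic(s_i,a_i),\qquad w_t=\beta^{(N_t-\ell)_+}.$$
For $t<\tau$ we have $w_{t+1}=w_t\beta^{(z_t+\xi_t-\ell)_+}$. So the *weighted marginals*
$$\mathbb E[w_t;\ s_t=s,\ z_t=z,\ a_t=a,\ f_t=f]$$
satisfy (2). They are at least the true probabilities, and equal to them when $z<\ell$.

**(a)** By (2) and induction on $t$, the weighted marginals of $\pi_\nu$ equal $\nu$. Since rewards are nonnegative, $V^{\pi_\nu}\ge\mathrm{Val}(\nu)$. By (3), $\Pr[\tau<\infty]\le(1+\bar\eta/2)\epsilon$.

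Let $\lambda=\theta(1-1/\beta)$. The process $\beta^{-N_t}e^{\lambda X_t}$ is a martingale with mean one. The Cauchy–Schwarz inequality, the bound $\beta^{N_t}\le\beta^\ell w_t$ and (3) give
$$\mathbb E[e^{\lambda X_t/2};\tau\ge t]\le\mathbb E[\beta^{N_t};\tau\ge t]^{1/2}\le(2\beta^\ell)^{1/2}.$$
Restrict to $\{\tau=\infty\}$ and let $t\to\infty$. Markov's inequality and $\log\beta\le\beta-1$ yield
$$\Pr[\tau=\infty,\ X>(1+\eta)d]\le\sqrt2\exp\Big(-\frac\ell2(\beta-1)\Big(\frac{1+\eta}{\beta^2}-1\Big)\Big).$$
We have $\beta^2\le1+13\bar\eta/18\le49/36$, so $(1+\eta)/\beta^2-1\ge\eta/5$. The right side is therefore at most $\sqrt2e^{-\ell\eta\bar\eta/30}\le\bar\eta\epsilon/2$. Adding the two probabilities proves (a).

**(b)** Follow $\pi$, ignoring the counter. Declare an outage at the first step whose cost would take the total above $d$. Then $X_t\le d$ for all $t$, and $\Pr[\tau<\infty]\le\epsilon$.

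Given the state-action trajectory, $N_\infty$ is Poisson with mean at most $\ell/\beta$. Its conditional law therefore satisfies
$$\mathbb E\,\beta^{N_\infty-\ell}\le e^{-\ell(\log\beta-1+1/\beta)}\le e^{-\ell(\beta-1)^2/(2\beta^2)}\le e^{-\ell\bar\eta^2/25}\le\bar\eta/2.$$
Thus, given the trajectory, $\mathbb Ew_\infty\le1+\bar\eta/2$ and $\Pr[N_\infty\ge\ell]\le\bar\eta/2$. The first bound shows that the weighted marginals $\nu$ satisfy (3). The second gives
$$\mathrm{Val}(\nu)\ge(1-\bar\eta/2)\,\mathbb E_\pi\Big[\sum_{t<\tau}\gamma^tr(s_t,a_t)+1_{\{\tau<\infty\}}\gamma^\tau Q^*(s_\tau,a_\tau)\Big]\ge(1-\bar\eta/2)V^\pi.\qquad∎$$

### A.2 Near Symmetry of the Delays

For sequences on $\mathbb Z$, define
$$(Bf)(t)=f(t)-\mathbb Ef(t-Y),\qquad(Hf)(t)=\sum_{j\ne0}\frac{f(t-j)}j.$$
We use M. Riesz's theorem on the discrete Hilbert transform, with the constant from [16]: for $2\le q<\infty$,
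$$\|H\|_{\ell^q\to\ell^q}\le\pi\cot\frac\pi{2q}\le2q.$$

**Lemma 3.** We have $B^{\mathsf T}-B=(e^{\alpha H}-I)B$. For $2\le q<\infty$, the operator $e^{\alpha H}-I$ has norm at most $e^{2\alpha q}-1$ on $\ell^q$.

*Proof.* For $0<\omega<2\pi$, the Fourier symbol of $H$ is $i(\pi-\omega)$. The symbol of $B$ is
$$(1-e^{i\omega})^\alpha=(2\sin(\omega/2))^\alpha e^{i\alpha(\omega-\pi)/2}.$$
The symbol of $B^{\mathsf T}$ is the complex conjugate of this, so $B^{\mathsf T}=e^{\alpha H}B$. The norm bound follows from the exponential series. ∎

### A.3 Proof of Lemma 1

Let $\zeta$ be uniform on $[0,1)$. The difference $\lfloor W(y)+\zeta\rfloor-\lfloor W(x)+\zeta\rfloor$ has mean $W(y)-W(x)$ and takes at most two adjacent integer values. The function $v\mapsto(1+v)_+$ is affine between adjacent integers. Hence $\mathbb E\,R(\lfloor W+\zeta\rfloor)=R(W)$, and we may assume that $W$ is integer valued. Put $U=J+1-W\in\{1,\dots,J+1\}$.

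Vectors below are indexed by $t\in\{1,\dots,T\}$, and inequalities between them are pointwise. All row and column sums of $D$ are at most $1-1/n$.

**Step 1: a flow inequality.** For $0\le i\le J+1$, let
$$g_i(t)=T\sum_{z:\,U(t,z)\le i}G(t,z).$$
These vectors increase with $i$, with $g_0=0$ and $\|g_{J+1}\|_1=TV$. For each $t$, at most $m$ indices $i$ have $g_{i+1}(t)>g_i(t)$. This is the only use of the memory bound.

For $0\le i\le J$, let $\varphi_i(t)$ be $T$ times the sum of $G(x)P(x,y)$ over pairs with $y$ at time $t$ and $U(y)\le i+1\le U(x)$. Each pair is counted for exactly $(1+W(y)-W(x))_+$ indices. From $G=u+GP$ and (5),
$$g_{i+1}\le1+Dg_i+\varphi_i,\qquad\sum_i\|\varphi_i\|_1=TR(W).\tag{6}$$

**Step 2: an obstacle problem.** Let $\Lambda=60$, and let $b_i$ solve
$$b_i=\max\big\{1+Db_i-\Lambda,\ \min\{g_i,\,1+Db_i\}\big\}.$$
The right side is a contraction in the supremum norm, and it is monotone in both $b_i$ and $g_i$. So the solution is unique, $b_0=0$, and $\delta_i:=b_{i+1}-b_i\ge0$. Since $b_i\le1+Db_i$, we also have $b_i\le n$.

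The slack $\sigma_i:=1+Db_i-b_i$ lies in $[0,\Lambda]$. It equals $0$ where $b_i<g_i$, and it equals $\Lambda$ where $b_i>g_i$. Define
$$e_i=(g_i-b_i)_+,\qquad\hat g_i=b_i+e_i,\qquad\Delta_i=\min\{(g_{i+1}-\hat g_i)_+,\sigma_i\},$$
and let
$$\mathcal E=\sum_{i=0}^J\langle\delta_i,\sigma_i+\sigma_{i+1}\rangle.$$
Since $b_{i+1}\ge\min\{g_{i+1},b_i+\sigma_i\}$ and $\delta_i\ge0$, we have $\Delta_i\le\delta_i$. Thus $\sum_i\|\Delta_i\|_2^2\le\mathcal E$.

Moreover, $\Delta_i(t)>0$ implies $g_{i+1}(t)>g_i(t)$. So at most $mT$ of the entries $\Delta_i(t)$ are nonzero, and
$$\sum_i\|\Delta_i\|_1\le\sqrt{mT\mathcal E}.\tag{7}$$

**Step 3: comparing $g$ with $b$.** By (6),
$$g_{i+1}-\hat g_i-\sigma_i\le De_i-e_i+\varphi_i=:v_i.$$
The vector $v_i$ is nonnegative. This is clear where $e_i=0$. Where $e_i>0$, we have $\sigma_i=0$ and $\hat g_i=g_i$, so the left side is nonnegative. It follows that $(g_{i+1}-\hat g_i)_+\le\Delta_i+v_i$. The bound on column sums gives $\|v_i\|_1\le\|\varphi_i\|_1$.

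At each $t$, either $\hat g_{i+1}=g_{i+1}$, or $\hat g_{i+1}=b_{i+1}$ and $\sigma_{i+1}=\Lambda$. In both cases
$$\hat g_{i+1}-\hat g_i\le\Delta_i+v_i+\delta_i\sigma_{i+1}/\Lambda.$$
Summing over $i$ and $t$, and using (6) and (7), we get
$$TV\le TR(W)+\sqrt{mT\mathcal E}+\mathcal E/\Lambda.\tag{8}$$

**Step 4: the energy estimate.** We show that $\mathcal E\le3nT$. The form $F(b)=\langle b,(I-D)b\rangle$ is nonnegative because $\|D\|_{2\to2}\le1$. Since $(I-D)b_i=1-\sigma_i$,
$$F(b_{i+1})-F(b_i)=\langle\delta_i,\,2-\sigma_i-\sigma_{i+1}\rangle+\langle\delta_i,(D-D^{\mathsf T})b_i\rangle.$$
Extend all vectors by zero to $\mathbb Z$. The matrix $D$ is the restriction of $(1-1/n)(I-B)$ to $\{1,\dots,T\}$. Summing over $i$ and applying Lemma 3 gives
$$\mathcal E\le2nT+\sum_i\big|\langle\delta_i,(e^{\alpha H}-I)Bb_i\rangle\big|.\tag{9}$$
Write $Bb_i=\psi_i+\psi_i'$, with $\psi_i$ supported on $\{1,\dots,T\}$ and $\psi_i'$ supported on $\{t>T\}$.

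On $\{1,\dots,T\}$ we have $(1-1/n)\psi_i=1-\sigma_i-b_i/n$, so $|\psi_i|\le2\Lambda$. Put $f_i=(e^{\alpha H}-I)\psi_i$. Since $\delta_i\ge0$ and $\sum_i\delta_i\le n$, Hölder's inequality and Lemma 3 give
$$\begin{aligned}\sum_i|\langle\delta_i,f_i\rangle|&\le n\sum_{t=1}^T\max_i|f_i(t)|\le nT^{1-1/p}\Big(\sum_i\|f_i\|_p^p\Big)^{1/p}\\&\le nT\,(J+1)^{1/p}\,2\Lambda\,(e^{2\alpha p}-1)=120e\,(e^{1/750}-1)\,nT\le\frac{nT}2.\end{aligned}$$

For the remaining part, $|\psi_i'|\le n$, and (4) gives $\|\psi_i'\|_1\le2nT^{1-\alpha}$. So $\|\psi_i'\|_2\le\sqrt2\,nT^{(1-\alpha)/2}$. Also $\|\delta_i\|_2\le n\sqrt T$ and $\|e^{\alpha H}-I\|_{2\to2}\le1$. By the choice of $T$, these terms contribute at most
$$\sqrt2\,(J+1)n^2T^{1-\alpha/2}\le nT/2$$
to (9). Hence $\mathcal E\le3nT$.

Substituting in (8) gives $V-R(W)\le\sqrt{3mn}+3n/\Lambda=n/10$. ∎

### A.4 Proof of Lemma 2

In each part we first treat a single $m$-state policy and then average over the mixture.

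**(a)** Let $p_j(x)$ be the probability of at least $j$ further payments after $x$, and set
$$h=\sum_{j=0}^{k-1}10^jp_j.$$
Then $1\le h\le10^k$ and $10Ph\le h+10^kp_k$. The function $W=\log h$ takes values in $[0,J]$. Since $(1+\log v)_+\le v$ for $v>0$,
$$R(W)\le\sum_xG(x)\frac{Ph(x)}{h(x)}\le\frac V{10}+10^{k-1}\sum_xG(x)p_k(x).$$
The last sum equals $\mathbb E(X-k)_+$. This is at most $n\Pr[X>k]$, because the chain stops with probability at least $1/n$ at each step. Lemma 1 now gives (a). The inequality is linear in $V$ and $\Pr[X>k]$, so it passes to mixtures.

**(b)** We tilt the chain slightly toward longer runs. Let $\kappa=20\eta\le1$. Define $W$ by backward induction on time:
$$W(x)=1+\sum_yP(x,y)\Big[W(y)+\kappa\big(1+W(y)-W(x)\big)_+\Big].\tag{10}$$
The right side is continuous and nonincreasing in $W(x)$, so there is a unique solution. Put
$$A_x=\{y:1+W(y)>W(x)\},\qquad P'(x,y)=P(x,y)\,\frac{1+\kappa1_{A_x}(y)}{1+\kappa P(x,A_x)}.$$
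Then (10) rearranges to $W=1+P'W$. So $W(x)$ is the expected length of the $P'$-chain started at $x$. This chain stops with probability at least $1/n'$ at each step, where $n'=(1+\kappa)n$. In particular, $1\le W\le n'\le J$.

Let $\Pr'$ denote the law of the $P'$-chain with initial law $u$. Multiply (10) by $G(x)$, sum over $x$, and use $G=u+GP$. Lemma 1 gives
$$\mathbb E'X=\sum_xu(x)W(x)=V+\kappa R(W)\ge(1+\kappa)V-\kappa n/10.$$
The stopping probability also gives
$$\mathbb E'X\le n'\big(1-(1-1/n')^k\big)+n'\Pr\nolimits'[X>k].$$
The function $(1-1/x)^x$ is increasing and $1/3\le\chi\le1/e$, so
$$(1-1/n')^k\ge\chi^{(1+\eta)/(1+\kappa)}\ge\chi+\frac{\kappa-\eta}{3(1+\kappa)}.$$
Combining the last three displays,
$$\Pr\nolimits'[X>k]\ge\frac Vn-(1-\chi)+\frac{(\kappa-\eta)/3-\kappa/10}{1+\kappa}\ge\frac Vn-(1-\chi)+2\eta.\tag{11}$$

It remains to return to the original chain. The event $\{X>k\}$ is determined by the first $k$ transitions, with stopping counted as an outcome. Given the past, the likelihood ratio $\rho$ of one transition has mean one and lies in an interval of length at most $\kappa$. Hoeffding's lemma gives the conditional bound
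$$\mathbb E\rho^4\le\mathbb Ee^{4(\rho-1)}\le e^{2\kappa^2}.$$
So the product of the $k$ ratios has fourth moment at most $e^{2\kappa^2k}$. By Hölder's inequality and (11),
$$\frac Vn-(1-\chi)+2\eta\le\Pr[X>k]^{3/4}e^{200\eta^2k}.$$
This passes to mixtures because $x^{3/4}$ is concave. The hypothesis on $V$ then gives (b). ∎

### A.5 Proof of Theorem 3

Let $\pi$ pay at the first $n$ opportunities and then quit. It never exceeds $d=n$ on the main branch, so it is feasible.

Consider the opportunity times $t_1<t_2<\cdots$ generated without termination. Each takes any given value with probability at most $1/T$. By (4), $\Pr[t_j\le T<t_{j+1}]\le2T^{-\alpha}$. Hence $\Pr[t_n>T]\le2nT^{-\alpha}\le\bar\eta/2$. The termination coins are independent of these times, so the return of $\pi$ on the main branch is at least
$$(1-\bar\eta/2)\sum_{j=0}^{n-1}(1-1/n)^j=(1-\bar\eta/2)(1-\chi)n.$$

Suppose that a mixture of $m$-state policies $\eta$-approximates $\pi$. The other branch earns nothing and contributes outage probability $\epsilon$. So, on the main branch,
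$$\frac Vn\ge(1-\bar\eta)(1-\bar\eta/2)(1-\chi),\qquad\Pr[X>k]\le\frac{\bar\eta\epsilon}{1-\epsilon}\le2\bar\eta\epsilon.\tag{12}$$

**Case $\eta>1/20$.** By (12), $V/n\ge\frac38(1-1/e)>2/9$ and $\Pr[X>k]\le\epsilon$. Lemma 2(a) gives $k\ge L/\log10$. Since $k\le1200(1+\eta)m$ and $(1+\eta)/\eta\le21$,
$$m\ge\frac{L}{1200(1+\eta)\log10}\ge10^{-7}\,\frac{(1+\eta)L}{\eta^2}.$$

**Case $\eta\le1/20$.** By (12) and $1-\chi\le2/3$, we have $V/n\ge1-\chi-\eta$. Lemma 2(b) gives
$$e^{200\eta^2k}\ge\eta\,(2\eta\epsilon)^{-3/4}\ge2^{-3/4}\epsilon^{-1/2}\ge\epsilon^{-1/4},$$
where we used $\eta\ge\epsilon$ and $\epsilon\le1/8$. So $k\ge L/(800\eta^2)$, and
$$m\ge\frac{L}{960000\,(1+\eta)\eta^2}\ge10^{-7}\,\frac{(1+\eta)L}{\eta^2}.$$

Both cases contradict the assumption on $m$. ∎
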